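\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\ld}{\ell_\delta}
\newcommand{\dn}{\downarrow}
\DeclareMathOperator*{\argmin}{argmin}

\title{Adversarial Robust Low Rank Matrix Estimation Beyond the Huber Rate: Score Correction and Matching Lower Bounds}
\author{Claude}
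\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trace regression with subGaussian covariates and heavy-tailed noise when an adversary inspects the sample and rewrites a fraction $\eps$ of the $n$ outputs. The best known contamination term for a tractable estimator is $\eps\sqrt{\log(1/\eps)}$, attained by penalized Huber regression. We add a linear correction to the Huber objective and estimate it by convex programming. The resulting polynomial-time estimator always retains the known bound. For independent or conditionally symmetric noise, its contamination term is $\eps+\eps\sqrt{\log(1/\eps)}/m$, where $m\asymp1+\log_+(n\eps^2)/\log d$ and $d$ is the larger side of the matrix. The law of the covariates need not be known. A lower bound for low-degree tests matches the dependence on $m$. The method extends to sparse regression and to subexponential covariates. We also determine the minimax contamination term as a function of the dependence between noise and covariates.
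\end{abstract}

\noindent\textbf{MSC:} 62G35, 62G05.\quad\textbf{Keywords:} trace regression, adversarial contamination, Huber loss, convergence rate, low-degree polynomials.

\tableofcontents

\section{Introduction}
Penalization by the $\ell_1$ norm \cite{Tib} or the nuclear norm \cite{NW} is the standard way to estimate a sparse vector or a low rank matrix from linear measurements. This paper concerns the additional error incurred when some outputs have been falsified. The model is
\begin{align}\label{model}
y_i=\langle X_i,B^*\rangle+\xi_i+\sqrt n\,\theta_i^*,\qquad i=1,\dots,n,
\end{align}
where $B^*\in\R^{d_1\times d_2}$ has rank at most $r$ and at most $o$ of the $\theta_i^*$ are nonzero. An adversary chooses their positions and values after seeing $B^*$ and all the pairs $(X_i,\xi_i)$. We write $\eps=o/n$.

The term that $\eps$ contributes to the error has been lowered several times. For sparse vectors, \cite{NT} obtained $\sqrt{\eps\log n}$, and \cite{DT} obtained $\eps$ up to logarithms of $n$. For vectors and matrices, \cite{Tho20} obtained $\eps\log(1/\eps)$. Sasai and Fujisawa \cite{SF} analysed the estimator
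\begin{align}\label{huber}
\argmin_B\ \frac{\tau^2}{n}\sum_{i=1}^nH\Big(\frac{y_i-\langle X_i,B\rangle}{\tau}\Big)+\lambda_*\|B\|_*,\qquad
H(z)=\begin{cases}z^2/2&(|z|\le1)\\|z|-1/2&(|z|>1),\end{cases}
\end{align}
where our $\tau$ is their $\lambda_o\sqrt n$. For subGaussian covariates and heavy-tailed noise, their Theorem 2.1 bounds the error, with probability $1-O(\delta)$, by a multiple of
\begin{align}\label{SFrate}
\sqrt{\frac{r(d_1+d_2)+\log(1/\delta)}{n}}+\eps\sqrt{\log\frac1\eps}.
\end{align}
To our knowledge, no tractable estimator with a smaller contamination term is known for model \eqref{model}. The lower bound for independent noise is only of order $\eps$ (see \cite{DGKPX}).

We give a polynomial-time estimator that satisfies \eqref{SFrate} under the same kind of assumptions. If the noise is independent of the covariates, or symmetric given them, its error is at most a multiple of
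\begin{align}\label{ourrate}
\sqrt{\frac{r(d_1+d_2)+\log(1/\delta)}{n}}+\eps+\frac{\eps}{m}\sqrt{\log\frac1\eps},\qquad
m\asymp1+\frac{\log_+(n\eps^2)}{\log\{d_1d_2+\log(1/\delta)\}}.
\end{align}
The logarithmic factor thus shrinks as $n$ grows, and it disappears once $m$ reaches $\sqrt{\log(1/\eps)}$. We show that low-degree tests cannot detect a signal of the size of the last term of \eqref{ourrate}. Since the other terms are statistically necessary, this is evidence that \eqref{ourrate} is the optimal polynomial-time rate.

The idea is as follows. The outliers shift the vector of Huber scores by a bounded $o$-sparse vector $u^*$. The bias in a direction $V$ is the correlation of $u^*$ with $(\langle X_i,V\rangle)_i$, whose $o$ largest entries have size $\sqrt{\log(1/\eps)}$. On an interval of that length, the identity function is the sum of a much flatter Chebyshev polynomial and a polynomial that is small in mean square. The outliers have little leverage on the first part. Their effect on the second part can be estimated from the scores, because the covariates are clean. We subtract this estimate, refit, and repeat.

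Section \ref{sec:res} states the results and Section \ref{sec:rel} compares them with the literature. Section \ref{sec:key} presents the deterministic theorem behind all our upper bounds, together with its ingredients. The proofs are in the Appendix. We do not treat matrix completion, the other model studied in \cite{SF}.

\section{Results}\label{sec:res}
\subsection{Notation and estimator}
Throughout, $1\le o\le n$, $0<\delta<1/7$, $\ell=\log(e/\eps)$, $\ld=\log(1/\delta)$ and $p=d_1d_2$. The letters $C$ and $c$ denote sufficiently large and sufficiently small numerical constants, which may differ between occurrences.

For $f,g\in\R^n$, let $\langle f,g\rangle_n=n^{-1}\sum_if_ig_i$ and $\|f\|_n^2=\langle f,f\rangle_n$. A vector is \emph{centred} if its entries sum to zero, and $f^\circ$ is $f$ minus its mean. Scalar functions act on vectors entrywise. With $h=H'$, put
\[
\X V=(\langle X_i,V\rangle)_{i=1}^n,\qquad \|V\|_\Sigma^2=\E\langle X_1,V\rangle^2,\qquad S(B)=h\big((y-\X B)/\tau\big).
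\]

\begin{assumption}\label{ass}
The pairs $(X_i,\xi_i)$ are i.i.d.\ copies of $(X,\xi)$, and for some $L\ge1$,
\begin{itemize}
\item[(i)] $\E\exp(\langle X,V\rangle^2/L^2)\le2$ whenever $\|V\|_\Sigma\le1$,
\item[(ii)] $\PP(|\xi|>\tau/2)\le1/(36L^4)$,
\item[(iii)] $\E[h(\xi/\tau)X]=0$.
\end{itemize}
\end{assumption}
Condition (ii) requires no moment. It follows from the conditions $\E|\xi|\le\sigma$ and $\tau\ge72L^4\sigma$ of \cite{SF}. We measure the dependence of the noise on the covariates by
\[
\omega=\big\{\mathrm{Var}\big(\E[h(\xi/\tau)\mid X]\big)\big\}^{1/2}\in[0,1].
\]
We have $\omega=0$ if $\xi$ is independent of $X$, and also if $\xi$ is symmetric given $X$.

\begin{definition}[Corrected Huber estimator]\label{def:est}
Fix a penalty $\cR$, levels $\lambda_k\ge0$, a set $\cG\subset\R^n$ of centred vectors and a tolerance $\nu>0$. Let $U=\{u\in\R^n:\|u\|_\infty\le2,\ \|u\|_1\le2o\}$ and $\hat u_0=0$. For $k=0,1,\dots$, compute
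\begin{align}
\hat B_k&\in\argmin_B\ \frac{\tau^2}n\sum_{i=1}^nH\Big(\frac{y_i-\langle X_i,B\rangle}\tau\Big)+\tau\langle\hat u_k,\X B\rangle_n+\tau\lambda_k\cR(B),\label{fit}\\
(\hat u_{k+1},\hat w_{k+1})&\in\argmin_{u\in U,\ w\in\R^n}\Big\{\|w\|_n:\ \sup_{g\in\cG}|\langle S(\hat B_k)-u-w,g\rangle_n|\le\nu\Big\}.\label{corr}
\end{align}
The output is $\hat B=\hat B_J$, where $J=\lceil\log_2\ell\rceil$.
\end{definition}
Both programs are convex. Program \eqref{corr} always has a solution, and \eqref{fit} has one on the events of the theorems below.

\subsection{Adversarial matrix compressed sensing}
For a matrix $E$, let $\mathrm P_E^\perp(V)=\Pi_1V\Pi_2$, where $\Pi_1$ and $\Pi_2$ project onto the orthogonal complements of the column and row spaces of $E$. Let $\mathrm P_E(V)=V-\mathrm P_E^\perp(V)$.

\begin{definition}[MRE condition \cite{SF}]
$\mathrm{MRE}(r,3,\kappa)$ holds if $\kappa\|\mathrm P_E(V)\|_{\rm F}\le\|V\|_\Sigma$ whenever $\mathrm{rank}(E)\le r$ and $\|\mathrm P_E^\perp(V)\|_*\le3\|\mathrm P_E(V)\|_*$.
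\end{definition}

In this subsection $\cR=\|\cdot\|_*$ and $r\ge1$. Let $\rho=\sup\{\|V\|_\Sigma:\cR(V)\le1\}$, $\gamma=\rho\sqrt{d_1+d_2}$, $K=3\sqrt r/\kappa$, and
\begin{align}\label{rates}
r_n=\sqrt{\frac{\gamma^2K^2+\ld}{n}},\qquad r_0=r_n+\eps\sqrt\ell,\qquad\lambda=\frac{C_1L\gamma}{\sqrt n},
\end{align}
where $C_1$ is a large numerical constant. In this notation the bound of \cite{SF} is $C\tau Lr_0$. (There $\rho^2$ is the largest second moment of an entry of $X$. We use the definition of \cite{NW,Tho23}, which is the one that controls the operator norm. The two agree for isotropic covariates.)

\begin{theorem}\label{t:poly}
Suppose that Assumption \ref{ass} and $\mathrm{MRE}(r,3,\kappa)$ hold and that $L^3r_0\le c$. Let $m$ be the largest positive odd integer with
\begin{align}\label{m}
(d_1d_2+\ld)^{2m}\le n\eps^2,
\end{align}
and let $m=1$ if there is none. Take $\lambda_k=\lambda$ and $\nu=5\eps$. Let $\cG$ consist of the centred vectors $g=(P(X_i))_{i=1}^n$ with $\|g\|_n\le1$, where $P$ is a polynomial of degree at most $m$. Then, with probability at least $1-7\delta$, every $\hat B_k$ satisfies $\|\hat B_k-B^*\|_\Sigma\le C\tau Lr_0$, and
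\begin{align}\label{mainbound}
\|\hat B-B^*\|_\Sigma\le C\tau L\bigg[r_n+\min\bigg\{\eps\sqrt\ell,\ \ L\eps+\frac{\eps\sqrt\ell}{m}+\omega\bigg\}\bigg].
\end{align}
\end{theorem}

\begin{remark}
The set $\cG$ is the unit ball of a subspace spanned by at most $(p+1)^m\le\max(n,p+1)$ centred monomial vectors. The constraint in \eqref{corr} is therefore one second-order cone constraint. The estimator solves $O(1+\log\ell)$ convex programs of size polynomial in $n$ and $p$, with an exponent that does not depend on $m$ or $\eps$.
\end{remark}

\begin{remark}
Let $\omega=0$ and $d=\max(d_1,d_2)\ge2$, and regard $L$ and $\delta$ as constants. The contamination term is $O(\tau\eps)$ once $n\ge\eps^{-2}d^{C\sqrt\ell}$. If $o=n^a$ with fixed $a\in(1/2,1)$, it is $O(\tau\eps(1+\log d/\sqrt{\log n}))$, against $\tau\eps\sqrt{\log n}$ in \cite{SF}. If $n$ is at most a fixed power of $d$, then $m$ is bounded and the order of the bound does not improve. Theorem \ref{t:ld} indicates that this limitation is inherent in polynomial time.
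\end{remark}

\begin{remark}
The first iterate $\hat B_0$ is the estimator \eqref{huber} with $\lambda_*=\tau\lambda$. It attains \eqref{SFrate} although its tuning, unlike that of \cite{SF}, involves none of $o,r,\kappa,\delta$. The later iterates use $\delta$ and the upper bound $o$.
\end{remark}

If computation is not restricted, the improvement is available at all sample sizes with $L^3r_0\le c$, including $n\ll d_1d_2$.

\begin{theorem}\label{t:stat}
Under the hypotheses of Theorem \ref{t:poly}, let $\omega\le\bar\omega\le1$. With the choice of $\cG,\nu,\lambda_k$ in Appendix \ref{a:stat}, which depends only on the covariates and on $(L,\rho,\kappa,r,o,\delta,\bar\omega)$, we have, with probability at least $1-7\delta$,
\[
\|\hat B-B^*\|_\Sigma\le C\tau L\Big\{r_n+\eps\sqrt{\log(eL+\bar\omega/\eps)}\Big\}.
\]
\end{theorem}

\subsection{Adversarial lasso}
Now $X_i,B^*\in\R^d$, the vector $B^*$ has at most $s\ge1$ nonzero entries, and $\cR=\|\cdot\|_1$. The condition $\mathrm{RE}(s,3,\kappa)$ means that $\kappa\|V_I\|_2\le\|V\|_\Sigma$ whenever $|I|\le s$ and $\|V_{I^c}\|_1\le3\|V_I\|_1$. Define $\rho,r_n,r_0,\lambda$ as before, with $\gamma=\rho\sqrt{2\log(2d)}$ and $K=3\sqrt s/\kappa$.

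\begin{theorem}\label{t:lasso}
Suppose that Assumption \ref{ass} and $\mathrm{RE}(s,3,\kappa)$ hold, $L^3r_0\le c$ and $\omega\le\eps$. Let $m\ge3$ be odd with $(\gamma^2K^2+\ld)^{2m}\le n\eps^2$. With the choice of $\cG,\nu,\lambda_k$ in Appendix \ref{a:lasso}, for which $|\cG|\le(d+1)^m$, we have, with probability at least $1-7\delta$,
\[
\|\hat B-B^*\|_\Sigma\le C\tau L\eps\big(L+\sqrt\ell/m\big).
\]
\end{theorem}

\begin{remark}
For fixed $L$, $\rho/\kappa$ and $\delta$, error $O(\tau\eps)$ is reached from $\eps^{-2}\{2s\log(2d)\}^{O(\sqrt\ell)}$ observations by programs of size $\mathrm{poly}(n)\,d^{O(\sqrt\ell)}$. Here $d$ may be far larger than $n$.
\end{remark}

\subsection{SubWeibull covariates}
For $1\le\alpha\le2$, consider the following relaxation of (i):
\begin{align}\label{psia}
\E\exp\big(|\langle X,V\rangle|^\alpha/L^\alpha\big)\le2\quad\text{whenever }\|V\|_\Sigma\le1.
\end{align}
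With $\alpha=1$ and a numerical $L$, this covers all log-concave covariates, and also rank one measurements $X=ab^\top$ with independent standard Gaussian vectors $a,b$.

\begin{theorem}\label{t:exp}
Suppose that Assumption \ref{ass} holds with (i) replaced by \eqref{psia} and with $36$ replaced by $800$ in (ii). Suppose that $L^3\eps\ell^{1/\alpha}\le c$ and that \eqref{m} holds for an odd $m\ge3$. Take $\cG$ and $\nu$ as in Theorem \ref{t:poly}, and $\lambda_k=0$. Then, for $B^*$ of any rank, with probability at least $1-7\delta$,
\[
\|\hat B-B^*\|_\Sigma\le C\tau L\big\{L\eps+\eps\ell^{1/\alpha}/m+\omega\big\}.
\]
\end{theorem}

\subsection{Lower bounds}
In this subsection $X\in\R^{d_1\times d_2}$ has independent $N(0,1)$ entries, so that (i) holds with $L=2$ and $\|\cdot\|_\Sigma=\|\cdot\|_{\rm F}$.

\begin{theorem}\label{t:mm}
Let $\eps\le c$ and $\bar\omega\in[0,1]$. For every estimator $\tilde B$ there are a matrix $B^*$ of rank at most one, a noise satisfying Assumption \ref{ass} with $L=2$ and $\omega\le\bar\omega$, and an adversary, such that
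\[
\PP\Big\{\|\tilde B-B^*\|_{\rm F}\ge c\tau\eps\sqrt{\log(e+\bar\omega/\eps)}\Big\}\ge\frac14.
\]
\end{theorem}

\begin{remark}
The term $\sqrt{r(d_1+d_2)/n}$ is necessary without outliers \cite{CP}. Hence Theorem \ref{t:stat} is minimax optimal for every $\bar\omega$, at fixed $L$, $\rho/\kappa$ and $\delta$. The case $\bar\omega=1$ shows that \eqref{SFrate} cannot be improved uniformly under Assumption \ref{ass}, so a quantity such as $\omega$ must appear in \eqref{mainbound}.
\end{remark}

\begin{theorem}\label{t:ld}
Let $d=\max(d_1,d_2)$, $\eps\le c$ and $\log(1/\eps)\le d^{1/8}$. Let $\xi\sim N(0,1)$ be independent of $X$, and let $\QQ$ be the law of the sample with $B^*=0$ and no outliers. Put
\[
m_*=\Big\lceil8+\frac{8\log_+(n\eps^2)}{\log d}\Big\rceil,\qquad b=\frac{\eps\sqrt{\log(1/\eps)}}{8m_*}.
\]
There is a law $\PP_1$ with the following properties.
\begin{itemize}
\item[(a)] It is within total variation distance $e^{-o/6}$ of the law of a sample from \eqref{model} with a random rank one matrix $B^*$ satisfying $\|B^*\|_{\rm F}=b$.
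\item[(b)] Let $F\in L^2(\QQ)$ be a polynomial of degree at most $\sqrt d$ in the covariates, whose coefficients are arbitrary functions of the outputs. Then $|\E_{\PP_1}F-\E_\QQ F|^2\le\mathrm{Var}_\QQ(F)/d$.
\end{itemize}
\end{theorem}

\begin{remark}
For large $o$, an estimator with error below $b/2$ would distinguish $\PP_1$ from $\QQ$, whereas by (b) no low-degree statistic separates them. If $\ld\le d$, then $m_*\le Cm$ for the $m$ of Theorem \ref{t:poly}, so $b$ matches the term $\eps\sqrt\ell/m$. Bounds of this type are standard evidence of computational hardness \cite{KWB}. They are not proofs against all polynomial-time algorithms, and they give wrong predictions for some problems \cite{JV}.
\end{remark}

\section{Related works}\label{sec:rel}
\subsection{Adversarially contaminated outputs}
After \cite{SF}, estimators that adapt to the number of outliers and to the noise level were studied in \cite{MNW,Tho23}. The contamination term in \cite{Tho23} is $\eps\log(1/\eps)$. For Gaussian covariates and no structural constraint, \cite{PJL} attain $\eps\sqrt{\log(1/\eps)}$ even when the covariates are contaminated as well.

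\subsection{Weaker adversaries}
The order $\eps$ is known when the adversary cannot choose the positions of the outliers. It is obtained in \cite{Chi} for Huber regression when the uncontaminated pairs remain i.i.d., and in \cite{DKPP} by a fast algorithm for Gaussian regression under Huber's mixture model. Regression depth attains it in the mixture model for sparse and low rank parameters \cite{Gao}, but is intractable. That result is the closest predecessor of Theorem \ref{t:stat}, which adds general subGaussian covariates and the exact effect of $\omega$. In \cite{DGKPX}, each output is replaced with probability $\eps$ whatever its covariate. There median regression attains $\eps$, and a computational barrier appears below $\eps$. Those authors also note that \eqref{model} is a strictly harder model.

\subsection{Higher moments and computational lower bounds}
The closest work in spirit is \cite{DKS17}. For the mean of a Gaussian with identity covariance, it attains error $O(\eps)$ with $O_\eps(d^{O(\sqrt{\log(1/\eps)})})$ samples, and shows that statistical query algorithms need complexity $d^{\Omega(\log^{1/4}(1/\eps))}$ to do so. The idea that moments of order $\sqrt{\log(1/\eps)}$ can remove the logarithm comes from there. That algorithm relies on the known moments of the Gaussian law. Ours knows the moments of neither the covariates nor the noise.

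Theorem \ref{t:ld} uses the hidden direction method of \cite{DKS17}, applied conditionally on the output as in \cite{DKS19}. Its moment matching rests on the classical duality with polynomial approximation (see \cite{LNS}).

\subsection{Other borrowed techniques}
The proof of local strong convexity by truncation follows \cite{SZF,SF}. Leaving part of the stochastic term outside the tuning parameter is an idea of \cite{BLT}. Alternating a robust estimate of the gradient with an update of the parameter is related to \cite{PSBR}.

\section{Main theorem, key propositions and lemmas}\label{sec:key}
From now on $\tau=1$. The general case follows on dividing $y$ and $B$ by $\tau$. Let $f_1^\dn\ge\dots\ge f_n^\dn$ be the ordered absolute entries of $f\in\R^n$, and let $\|f\|_{(o)}=n^{-1}\sum_{i\le o}f_i^\dn$. With $\mathcal L(B)=n^{-1}\sum_iH(y_i-\langle X_i,B\rangle)$, put
\[
D(V)=\mathcal L(B^*+V)-\mathcal L(B^*)+\langle S(B^*),\X V\rangle_n\ge0.
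\]
We write $h(\boldsymbol\xi)$ for the vector $(h(\xi_i))_{i=1}^n$.

\subsection{Main theorem}
Let either $\cR$ be a norm and $\lambda>0$, or $\cR\equiv0$ and $\lambda=0$. Given $0<K<\infty$, $K'\in[K,\infty]$ and $0<R_\infty\le R_0$, set
\begin{align}\label{sched}
R_k=\max\{2^{-k}R_0,R_\infty\},\quad\lambda_k=\lambda+\frac{8R_k}{K'},\quad\cV=\{V:\|V\|_\Sigma\le1,\ \cR(V)\le K'\}.
\end{align}

\begin{theorem}\label{t:det}
Suppose that $\lambda K\le R_\infty$ and that, for all $V$,
\begin{itemize}
\item[(D0)] $\cR(B^*)-\cR(B^*+V)+\frac12\cR(V)\le K\|V\|_\Sigma$,
\item[(D1)] $|\langle h(\boldsymbol\xi),\X V\rangle_n|\le\frac\lambda8\cR(V)+R_\infty\|V\|_\Sigma$,
\item[(D2)] $4\|\X V\|_{(o)}\le\frac\lambda8\cR(V)+R_0\|V\|_\Sigma$,
\item[(D3)] $D(V)\ge\frac18\|V\|_\Sigma^2$ if $\|V\|_\Sigma\le100R_0$ and $\lambda\cR(V)\le44R_0\|V\|_\Sigma$.
\end{itemize}
Then every $\hat B_k$ exists and $\|\hat B_k-B^*\|_\Sigma\le88R_0$. Suppose further that there are nonnegative numbers $A,\Gamma,\eta,\omega_n$ such that
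\begin{itemize}
\item[(D4)] $h(\boldsymbol\xi)=\zeta+\mu$, where $\sup_{g\in\cG}|\langle\zeta,g\rangle_n|\le\nu$ and $\|\mu\|_n\le\omega_n$,
\item[(D5)] every $V\in\cV$ satisfies $\|\X V\|_n\le\Gamma$ and $\X V=f+g$, where $\|f\|_{(o)}\le3A\eps$, $\|g\|_n\le\eta$, and $g$ lies in the absolutely convex hull of $\cG$,
\item[(D6)] $\eta\Gamma\le1/4000$ and $12A\eps+2\nu+2\eta\omega_n\le R_\infty/2$.
\end{itemize}
Then $\|\hat B_k-B^*\|_\Sigma\le88R_k$ for every $k$.
\end{theorem}

\subsection{Polynomial decomposition}
The next proposition supplies (D5). It uses only the order statistics of $\X V$, which is why the law of the covariates need not be known.

\begin{proposition}\label{p:cheb}
Let $1\le\alpha\le2$ and $\Gamma_0,W\ge1$, and let $m\ge3$ be odd with $W^{4m}\le o$. Put
\begin{align}\label{AG}
\Gamma=14\Gamma_0,\qquad A=100\Gamma^2+2\Gamma\ell^{1/\alpha}/m,\qquad\eta=1/(4000\Gamma).
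\end{align}
There is a polynomial $q(z)=\sum_{j=3}^mq_jz^j$ with $\sum_j|q_j|\Gamma^jj!\le\eta$ and the following property. If $t\in\R^n$ satisfies
\begin{align}\label{order}
t_i^\dn\le\Gamma_0\{W^2/i+\log(en/i)\}^{1/\alpha}\qquad(1\le i\le n),
\end{align}
then $\|t^j\|_n\le\Gamma^jj!$ for $1\le j\le m$, $\|q(t)^\circ\|_n\le\eta$, and $\|t-q(t)^\circ\|_{(o)}\le3A\eps$.
\end{proposition}

\subsection{Stochastic bounds}
Let $\mu_i=\E[h(\xi_i)\mid X_i]-\E h(\xi)$ and $\zeta_i=h(\xi_i)-\mu_i$. Given the covariates, the $\zeta_i$ are independent, have a common mean, and lie in intervals of length $2$. By Hoeffding's inequality, every centred vector $g$ determined by the covariates satisfies
\begin{align}\label{hoef}
\PP\big\{\langle\zeta,g\rangle_n>\|g\|_n\sqrt{2z/n}\ \big|\ X_1,\dots,X_n\big\}\le e^{-z}\qquad(z>0).
\end{align}

\begin{lemma}\label{l:ev}
Let $\Gamma_0=C_0L$, where $C_0$ is a large numerical constant.
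\begin{itemize}
\item[(a)] Let $\cR$ be the nuclear or the $\ell_1$ norm, and assume (i) and (iii). With probability at least $1-3\delta$, for all $V$ and $1\le j\le n$,
\begin{align}
|\langle h(\boldsymbol\xi),\X V\rangle_n|&\le\Gamma_0n^{-1/2}\big\{\gamma\cR(V)+\sqrt{\ld}\,\|V\|_\Sigma\big\},\label{E1}\\
\sum_{i\le j}\{(\X V)_i^\dn\}^2&\le\Gamma_0^2\big[\gamma^2\cR(V)^2+\{\ld+j\log(en/j)\}\|V\|_\Sigma^2\big].\label{E2}
\end{align}
\item[(b)] Assume \eqref{psia}. With probability at least $1-\delta$, for all $V$ and $1\le j\le n$,
\begin{align}\label{E3}
\frac1j\sum_{i\le j}(\X V)_i^\dn\le\Gamma_0\Big\{\frac{p+\ld}j+\log\frac{en}j\Big\}^{1/\alpha}\|V\|_\Sigma.
\end{align}
\item[(c)] With probability at least $1-\delta$, $\|\mu\|_n\le\omega_n:=2\omega+2\sqrt{\ld/n}$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{p:rsc}
Let $\cT=\{V:\|V\|_\Sigma=1,\ \lambda\cR(V)\le44R_0\}$, and let $\varsigma\in\R^n$ consist of independent random signs. Suppose that $\E\langle X,V\rangle^4\le a^2$ on $\cT$ and
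\[
\PP(|\xi|>1/2)\le\frac1{16a^2},\qquad\sqrt{\frac{\ld}n}\le R_0\le\frac ca,\qquad\E\sup_{V\in\cT}|\langle\varsigma,\X V\rangle_n|\le R_0.
\]
Then, on an event of probability at least $1-\delta$, (D2) implies (D3).
\end{proposition}

\appendix
\section{Structure of the appendix}
Appendix \ref{a:det} proves Theorem \ref{t:det} and Proposition \ref{p:cheb}, which involve no randomness. Appendix \ref{a:tools} proves Lemma \ref{l:ev} and Proposition \ref{p:rsc}. Appendix \ref{a:up} deduces the upper bounds, and Appendix \ref{a:low} proves the lower bounds.

\section{Deterministic arguments}\label{a:det}
\subsection{Proof of Theorem \ref{t:det}}
Let $u^*=S(B^*)-h(\boldsymbol\xi)$. This vector vanishes at uncontaminated indices and $|h|\le1$, so $u^*\in U$. By the definition of $U$,
\begin{align}\label{Udual}
|\langle u^*-u,f\rangle_n|\le4\|f\|_{(o)}\qquad(u\in U,\ f\in\R^n).
\end{align}

\emph{Step 1: one fit.} Fix $k$ and $R\in[R_k,R_0]$, and suppose that
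\begin{align}\label{ind}
|\langle u^*-\hat u_k,\X V\rangle_n|\le\frac{\lambda_k}8\cR(V)+R\|V\|_\Sigma\quad\text{for all }V.
\end{align}
Let $\Phi$ be the objective in \eqref{fit}. We have $\lambda_kK\le R_\infty+8R_k\le9R$. Hence (D0), (D1) and \eqref{ind} give
\begin{align*}
\Phi(B^*+V)-\Phi(B^*)&=D(V)-\langle h(\boldsymbol\xi)+u^*-\hat u_k,\X V\rangle_n+\lambda_k\{\cR(B^*+V)-\cR(B^*)\}\\
&\ge D(V)+\frac{\lambda_k}4\cR(V)-11R\|V\|_\Sigma.
\end{align*}
Consider the set of $V$ for which the left side is nonpositive. Each of its elements satisfies $\lambda_k\cR(V)\le44R\|V\|_\Sigma$. By (D3), an element with $\|V\|_\Sigma\le100R_0$ satisfies $\|V\|_\Sigma\le88R$. The set is convex and contains $0$, and $88R<100R_0$, so the last bound holds for all its elements.

If $\cR$ is a norm, the set is therefore compact. If $\cR\equiv0$, it is compact modulo $\{V:\|V\|_\Sigma=0\}$, along which $\Phi$ is constant by (D2). Thus $\hat B_k$ exists, and $\Delta_k=\hat B_k-B^*$ satisfies
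\begin{align}\label{onefit}
\|\Delta_k\|_\Sigma\le88R,\qquad\lambda_k\cR(\Delta_k)\le44\cdot88R^2.
\end{align}
By \eqref{Udual} and (D2), condition \eqref{ind} always holds with $R=R_0$. This proves the first assertion.

\emph{Step 2: one correction.} We show by induction that \eqref{ind} holds with $R=R_k$. The case $k=0$ has just been treated. Assume the claim for $k$. By \eqref{onefit} and $\lambda_k\ge8R_k/K'$, we have $\Delta_k\in484R_k\cV$.

Put $w^*=\mu+S(\hat B_k)-S(B^*)$. Then $S(\hat B_k)-u^*-w^*=\zeta$, so $(u^*,w^*)$ is feasible in \eqref{corr} by (D4). Since $h$ is $1$-Lipschitz,
\[
\|\hat w_{k+1}\|_n\le\|w^*\|_n\le\omega_n+\|\X\Delta_k\|_n\le\omega_n+484\Gamma R_k.
\]
Moreover,
\[
u^*-\hat u_{k+1}=\{S(\hat B_k)-\hat u_{k+1}-\hat w_{k+1}\}-\zeta+\hat w_{k+1}-w^*.
\]
Let $V\in\cV$ and write $\X V=f+g$ as in (D5). We apply \eqref{Udual} to $f$ and the last identity to $g$. By (D6),
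\[
|\langle u^*-\hat u_{k+1},\X V\rangle_n|\le12A\eps+2\nu+2\eta(\omega_n+484\Gamma R_k)\le\frac{R_\infty}2+\frac{R_k}4\le R_{k+1}.
\]
By homogeneity, the left side is at most $R_{k+1}\{\|V\|_\Sigma+\cR(V)/K'\}$ for arbitrary $V$. As $R_{k+1}/K'\le\lambda_{k+1}/8$, this is the claim for $k+1$. Now \eqref{onefit} gives the second assertion. \qed

\subsection{Proof of Proposition \ref{p:cheb}}
\emph{Step 1: moments.} Let $n'\in\{o,n\}$ and $1\le j\le m$. The function $z^{1/\alpha}$ is subadditive, and is at most $z$ for $z\ge1$. So \eqref{order} gives, for $i\le n'$,
\[
t_i^\dn\le\Gamma_0\big\{W^2/i+1+\log(n'/i)+\log^{1/\alpha}(n/n')\big\}.
\]
We have
\[
\frac1{n'}\sum_{i\le n'}\Big(\frac{W^2}i\Big)^{2j}\le\frac{2W^{4j}}{n'}\le2,\qquad\frac1{n'}\sum_{i\le n'}\log^{2j}\frac{n'}i\le\int_0^1\log^{2j}\frac1z\,dz=(2j)!\le(2j)^{2j}.
\]
Minkowski's inequality yields
\begin{align}\label{mom}
\Big\{\frac1{n'}\sum_{i\le n'}(t_i^\dn)^{2j}\Big\}^{1/(2j)}\le\Gamma_0\big\{5j+\log^{1/\alpha}(n/n')\big\}.
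\end{align}
For $n'=n$ we obtain $\|t^j\|_n\le(5\Gamma_0j)^j\le(5e\Gamma_0)^jj!\le\Gamma^jj!$. For $n'=o$ and $j=m$, the right side of \eqref{mom} is at most $mA/2$. Hence
\begin{align}\label{topmom}
\frac1o\sum_{i\le o}\Big(\frac{2t_i^\dn}{mA}\Big)^m\le1.
\end{align}

\emph{Step 2: the polynomial.} As $m$ is odd, $\sin(m\arcsin z)$ extends to an odd polynomial $Q(z)=\sum_jb_jz^j$, which up to sign is the Chebyshev polynomial of degree $m$. In particular $|Q(z)|\le\max\{1,|2z|^m\}$ on $\R$. We have $b_1=m$, and the equation $(1-z^2)Q''-zQ'+m^2Q=0$ gives
\[
b_{j+2}=-\frac{m^2-j^2}{(j+1)(j+2)}\,b_j,\qquad\text{so that}\qquad|b_j|\le\frac{m^j}{j!}.
\]
Define $q(z)=z-AQ(z/(mA))$. Its terms of degree below three vanish, and $|q_j|\le A^{1-j}/j!$. Therefore
\[
\|q(t)\|_n\le\sum_{j=3}^m|q_j|\Gamma^jj!\le A\sum_{j\ge3}(\Gamma/A)^j\le\frac{2\Gamma^3}{A^2}\le\eta.
\]
Both $\|q(t)^\circ\|_n$ and the absolute value of the mean of $q(t)$ are thus at most $\eta$. Finally, by \eqref{topmom},
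\[
\|t-q(t)^\circ\|_{(o)}\le\frac An\sum_{i\le o}\Big\{1+\Big(\frac{2t_i^\dn}{mA}\Big)^m\Big\}+\eta\eps\le3A\eps.\tag*{\qed}
\]

\section{Tools for proving Theorems \ref{t:poly}--\ref{t:exp}}\label{a:tools}
We use Talagrand's comparison inequality \cite[Theorems 8.5.5 and 8.6.1]{Ver}. Let $T$ be a bounded subset of a Euclidean space with $0\in T$ and Gaussian width $w(T)$. Suppose that $Z_0=0$ and $\|Z_v-Z_{v'}\|_{\psi_2}\le M\|v-v'\|_2$ on $T$. Then $\E\sup_T|Z_v|\le CMw(T)$, and with probability at least $1-2e^{-z}$,
\begin{align}\label{tal}
\sup_T|Z_v|\le CM\Big\{w(T)+\sqrt z\sup_T\|v\|_2\Big\}.
\end{align}
Next, let $\cR$ be the nuclear or the $\ell_1$ norm. If $G$ is a centred Gaussian element with $\E\langle G,V\rangle^2\le M^2\rho^2\cR(V)^2$ for all $V$, then
\begin{align}\label{width}
\E\sup_{\cR(V)\le1}\langle G,V\rangle\le CM\gamma.
\end{align}
Indeed, for the $\ell_1$ norm this is a maximum of $2d$ Gaussian variables. For the nuclear norm, $1/4$-nets of the two unit spheres bound it by twice a maximum of $9^{d_1+d_2}$ such variables.

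\subsection{Proof of Lemma \ref{l:ev}}
(a) Let $Y$ satisfy $\|\langle Y,V\rangle\|_{\psi_2}\le CL\|V\|_\Sigma$ for all $V$. In the Euclidean structure given by $\|\cdot\|_\Sigma$, the set $\{V:\gamma\cR(V)+\sqrt z\|V\|_\Sigma\le1\}$ has radius at most $z^{-1/2}$, and width at most $C$ by \eqref{width}. By \eqref{tal} and homogeneity, with probability at least $1-2e^{-z}$,
\begin{align}\label{lin}
|\langle Y,V\rangle|\le CL\{\gamma\cR(V)+\sqrt z\|V\|_\Sigma\}\quad\text{for all }V.
\end{align}
By (i), (iii) and $|h|\le1$, we may take $Y=n^{-1/2}\sum_ih(\xi_i)X_i$ and $z=\ld$. This gives \eqref{E1}.

For each set $I$ of $j$ indices, fix a $1/2$-net of the unit sphere of $\R^I$ with at most $5^j$ points. For each point $a$ of the net, apply \eqref{lin} with $Y=\sum_{i\in I}a_i(X_i-\E X)$ and $z=\ld+4j\log(en/j)$. Since $\binom nj\le(en/j)^j$, the total failure probability is at most $2\delta\sum_{j\ge1}(5/e^3)^j\le\delta$. A Euclidean norm is at most twice the corresponding maximum over the net, and $|\langle\E X,V\rangle|\le\|V\|_\Sigma$. This gives \eqref{E2}.

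(b) Fix $V$ with $\|V\|_\Sigma\le1$ and a set $I$ of size $j$. By Jensen's and Markov's inequalities,
\[
\PP\Big\{\frac1j\sum_{i\in I}|\langle X_i,V\rangle|>L(z/j)^{1/\alpha}\Big\}\le\PP\Big\{\sum_{i\in I}\frac{|\langle X_i,V\rangle|^\alpha}{L^\alpha}>z\Big\}\le2^je^{-z}.
\]
Almost surely $\X$ vanishes on $\{V:\|V\|_\Sigma=0\}$. Modulo this subspace, the unit ball has a $1/2$-net with at most $5^p$ points. Take $z=2p+\ld+3j\log(en/j)$. A union bound over the net, $I$ and $j$ costs at most $\delta\sum_{j\ge1}(2/e^2)^j\le\delta$. The left side of \eqref{E3} is a seminorm in $V$, so passing from the net to the ball loses a factor $2$.

(c) Since $\mu_i^2\le4$ and $e^z\le1+2z$ on $[0,1]$, we have $\E\exp(\mu_i^2/4)\le\exp(\omega^2/2)$. Markov's inequality gives $\|\mu\|_n^2\le2\omega^2+4\ld/n$ with probability at least $1-\delta$. \qed

\subsection{Proof of Proposition \ref{p:rsc}}
For $V\in\cT$, put $t_i=\langle X_i,V\rangle$ and $F_i(V)=\min(t_i^2,a^2)\mathbf 1\{|\xi_i|\le1/2\}$. Using $(t^2-a^2)_+\le t^4/(4a^2)$ and the Cauchy--Schwarz inequality,
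\[
\E F_i(V)\ge1-\frac{\E t_i^4}{4a^2}-\big\{\E t_i^4\cdot\PP(|\xi|>1/2)\big\}^{1/2}\ge\frac12.
\]
Let $Z=\sup_\cT|n^{-1}\sum_i(F_i-\E F_i)|$. As a function of $t_i$, $F_i$ is $2a$-Lipschitz and vanishes at $0$. Symmetrization and contraction give $\E Z\le8aR_0$. Also $0\le F_i\le a^2$ and $\E F_i^2\le a^2$. Talagrand's concentration inequality \cite[Theorem 3]{Mas} gives, with probability at least $1-\delta$,
\[
Z\le2\E Z+C\big(a\sqrt{\ld/n}+a^2\ld/n\big)\le CaR_0.
\]
Let $I_O$ be the set of contaminated indices. By (D2), $n^{-1}\sum_{i\in I_O}F_i(V)\le a\|\X V\|_{(o)}\le2aR_0$. Since $aR_0\le c$, it follows that $n^{-1}\sum_{i\notin I_O}F_i(V)\ge1/4$ on $\cT$.

Each observation contributes a nonnegative term to $D$. Since $H''=1$ on $(-1,1)$, we have $H(\xi-z)-H(\xi)+h(\xi)z\ge\frac12\min(z^2,1/4)$ whenever $|\xi|\le1/2$. For $V\in\cT$ and $0<\varrho\le100R_0\le1/(2a)$ we conclude that
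\[
D(\varrho V)\ge\frac{\varrho^2}{2n}\sum_{i\notin I_O}F_i(V)\ge\frac{\varrho^2}8.
\]
This is (D3), the case $\|V\|_\Sigma=0$ being trivial. \qed

\section{Proofs of the upper bounds}\label{a:up}
\subsection{Common part of Theorems \ref{t:poly}--\ref{t:lasso}}\label{a:common}
Each proof below specifies $K'$ and a target $\bar r\ge r_n+\eps$. We use \eqref{sched} with
\[
R_0=C_2Lr_0,\qquad R_\infty=C_2L\min(r_0,\bar r).
\]
The constants are chosen in the order $C_0,C_1,C_2,c$. Since $R_0/R_\infty\le\ell$, we have $R_J=R_\infty$. Also $\lambda K\le C_1Lr_n\le R_\infty$. Applying MRE or RE to an element with a single nonzero entry gives $\kappa\le\rho$, so $\rho K\ge1$.

\emph{Condition (D0).} Write $V'=\mathrm P_{B^*}(V)$ and $V''=V-V'$. Since $\cR(B^*+V'')=\cR(B^*)+\cR(V'')$, the left side of (D0) is at most $\frac32\cR(V')-\frac12\cR(V'')$. If this is positive, MRE applies. As $\mathrm{rank}(V')\le2r$, it is then at most $\frac32\sqrt{2r}\,\|V\|_\Sigma/\kappa\le K\|V\|_\Sigma$. For the lasso, let $V'$ be the restriction of $V$ to the support of $B^*$, and use RE and $\|V'\|_1\le\sqrt s\|V'\|_2$.

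\emph{Conditions (D1) and (D2).} The first follows from \eqref{E1}. The second follows from \eqref{E2} with $j=o$, which by the Cauchy--Schwarz inequality gives $\|\X V\|_{(o)}\le\Gamma_0\{\gamma\cR(V)/\sqrt n+r_0\|V\|_\Sigma\}$.

\emph{Condition (D3).} By (i), $\E\langle X,V\rangle^4\le2L^4$ on $\cT$. The comparison inequality and \eqref{width} give
\[
\E\sup_\cT|\langle\varsigma,\X V\rangle_n|\le\frac{CL\gamma}{\sqrt n}\cdot\frac{44R_0}\lambda\le R_0.
\]
By (ii) and $L^3r_0\le c$, Proposition \ref{p:rsc} applies with $a=\sqrt2L^2$.

These conditions and Lemma \ref{l:ev}(c) hold together with probability at least $1-5\delta$. The first assertion of Theorem \ref{t:det} then bounds every error by $CLr_0$, which settles the case $\bar r\ge r_0$. Otherwise it suffices to prove, outside a further event of probability $2\delta$, that $\sup_\cG|\langle\zeta,g\rangle_n|\le\nu$ and that (D5) holds with $\Gamma=14\Gamma_0$ and
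\begin{align}\label{todo}
\eta\Gamma\le1/4000,\qquad A\eps+\nu+\eta\omega\le CL\bar r,
\end{align}
where $C$ does not depend on $C_2$. Indeed, $\omega_n\le2\omega+2r_n$, so (D6) follows for large $C_2$, and then $\|\hat B-B^*\|_\Sigma\le88R_\infty$.

\subsection{Proof of Theorem \ref{t:poly}}\label{a:poly}
Take $K'=\infty$, so that $\lambda_k=\lambda$, and $\bar r=r_n+L\eps+\eps\sqrt\ell/m+\omega$. If $m=1$, then $\bar r\ge r_0$. So let $m\ge3$ and $W^2=p+\ld$. Then $W^{4m}\le n\eps^2\le o$.

The set $\cG$ is the unit ball of a space of dimension $N\le(p+1)^m\le W^{2m}$. By \eqref{hoef} and a $1/2$-net, with probability at least $1-\delta$,
\[
\sup_{g\in\cG}|\langle\zeta,g\rangle_n|\le2\sqrt{2(N\log5+\ld)/n}\le2\sqrt{6W^{2m}/n}\le5\eps=\nu.
\]
By Lemma \ref{l:ev}(b) with $\alpha=2$, with probability at least $1-\delta$ the vector $t=\X V$ satisfies \eqref{order} for every $V\in\cV$. Apply Proposition \ref{p:cheb}. The vector $g=q(\X V)^\circ$ is centred, has norm at most $\eta\le1$, and consists of the values of a polynomial of degree at most $m$ at $X_1,\dots,X_n$. Thus $g\in\cG$ and (D5) holds. Finally, \eqref{AG} gives \eqref{todo}. \qed

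\subsection{Proof of Theorem \ref{t:stat}}\label{a:stat}
Take $K'=K$ and $\bar r=r_n+\eps\sqrt{\log(eL+\bar\omega/\eps)}$. With a small constant $c_1$ depending only on $C_0$, put
\[
\vartheta=\min\{c_1L^{-6},(\eps/\bar\omega)^2\},\qquad A=\Gamma_0\{r_n^2/\vartheta+\log(e/\vartheta)\}^{1/2},\qquad\eta=A\sqrt\vartheta,
\]
where $\eps/0=\infty$. Let $q(z)=\mathrm{sgn}(z)(|z|-A)_+$, $\nu=CLr_n$, and
\[
\cG=\{q(\X V)^\circ:\ \|\X V\|_n\le\Gamma,\ \cR(V)\le K\}.
\]
Let $V\in\cV$ and $t=\X V$. By \eqref{E2},
\begin{align}\label{sq}
\sum_{i\le j}(t_i^\dn)^2\le\Gamma_0^2\{nr_n^2+j\log(en/j)\}\qquad(1\le j\le n).
\end{align}
Taking $j=n$ gives $\|t\|_n\le\Gamma$, so $q(t)^\circ\in\cG$. Taking $j=\lceil\vartheta n\rceil$ gives $t_j^\dn\le A$, so $q(t)$ has fewer than $\vartheta n$ nonzero entries. As $z\log(en/z)$ increases on $(0,n]$, \eqref{sq} yields $\|q(t)\|_n\le\eta$. The entries of $t-q(t)^\circ$ are then bounded by $A+\eta\le2A$. This proves (D5).

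Given the covariates, consider the process $\langle\zeta,q(\X V)^\circ\rangle_n$ indexed by $\X V/\sqrt n$, with $V$ as in the definition of $\cG$. Both $q$ and centring are contractions, so by \eqref{hoef} we may use \eqref{tal} with $M=C/\sqrt n$. The index set has radius at most $\Gamma$. If $\cR(V)\le1$, then $V/\rho\in\cV$ and hence $\|\X V\|_n\le\Gamma\rho$. So by \eqref{width} the width of the index set is at most $C\Gamma\gamma K$. Therefore $\sup_\cG|\langle\zeta,g\rangle_n|\le CLr_n=\nu$ with probability at least $1-2\delta$.

It remains to check \eqref{todo}. Since $\log(e/\vartheta)\le3\vartheta^{-1/3}$,
\[
\eta\Gamma\le14C_0^2L^2(r_n+\sqrt3\,\vartheta^{1/3})\le14C_0^2(c+\sqrt3\,c_1^{1/3})\le1/4000.
\]
We have $\vartheta\ge\eps^2$, because $\bar\omega\le1$ and $\eps\le cL^{-3}$. Hence $A\eps\le\Gamma_0\{r_n+\eps\sqrt{\log(e/\vartheta)}\}\le CL\bar r$. Lastly, $\eta\omega\le A\sqrt\vartheta\,\bar\omega\le A\eps$. \qed

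\subsection{Proof of Theorem \ref{t:lasso}}\label{a:lasso}
Take $K'=K$, $\bar r=r_n+L\eps+\eps\sqrt\ell/m$ and $W^2=nr_n^2$. Then $W^{4m}\le n\eps^2\le o$, and in particular $r_n\le\eps$. Let $\phi$ range over the nonzero vectors obtained by evaluating a monomial of degree at most $m$ at $X_1,\dots,X_n$. Set
\[
\cG=\{(\rho K)^m\phi^\circ/\|\phi\|_n\},\qquad\nu=2\eps.
\]
We have $\rho K\le W$ and $\log(2|\cG|)+\ld\le(m+1)W^2\le W^{2m}$. By \eqref{hoef} and a union bound, $\sup_\cG|\langle\zeta,g\rangle_n|\le\sqrt{2W^{4m}/n}\le\nu$ with probability at least $1-\delta$.

By \eqref{E2}, the vector $\X V$ satisfies \eqref{order} with $\alpha=2$ for every $V\in\cV$. Proposition \ref{p:cheb} then gives \eqref{todo} and all of (D5), except that $q(\X V)^\circ$ must be shown to lie in the absolutely convex hull of $\cG$.

Let $x_l=\X e_l$ be the $l$th column of the design. As $e_l/\rho\in\cV$, the proposition gives $\|x_l^j\|_n\le(\rho\Gamma)^jj!$ for $j\le m$. By H\"older's inequality, the same bound holds for every entrywise product $x_{l_1}\cdots x_{l_j}$. Expanding the powers of $\X V=\sum_lV_lx_l$, we get $q(\X V)=\sum_\phi a_\phi\phi$ with
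\[
\sum_\phi|a_\phi|\,\|\phi\|_n\le\sum_{j=3}^m|q_j|\,\|V\|_1^j(\rho\Gamma)^jj!\le(\rho K)^m\eta\le(\rho K)^m.
\]
Centring is linear, so the proof is finished. \qed

\subsection{Proof of Theorem \ref{t:exp}}
Apply Theorem \ref{t:det} with $\cR\equiv0$, $\lambda=0$, $K=1$, $K'=\infty$ and
\[
R_0=C_2L\eps\ell^{1/\alpha},\qquad R_\infty=\min\big\{R_0,\ C_2L(L\eps+\eps\ell^{1/\alpha}/m+\omega)\big\}.
\]
Again $R_0/R_\infty\le\ell$. Put $W^2=p+\ld$, so that $W/\sqrt n\le\eps$ and $W^{4m}\le o$.

Condition (D0) is trivial. For $\|V\|_\Sigma\le1$, the variables $h(\xi_i)\langle X_i,V\rangle$ are centred with $\psi_1$ norm at most $CL$. Bernstein's inequality and a $1/2$-net give, with probability at least $1-\delta$,
\[
|\langle h(\boldsymbol\xi),\X V\rangle_n|\le CL(W/\sqrt n+W^2/n)\|V\|_\Sigma\quad\text{for all }V,
\]
which implies (D1). Condition (D2) follows from \eqref{E3} with $j=o$. On $\cT$ we have
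\[
\E\langle X,V\rangle^4\le L^4\int_0^\infty8z^3e^{-z^\alpha}dz\le48L^4,
\]
and $\E\sup_\cT|\langle\varsigma,\X V\rangle_n|\le\sqrt{p/n}\le R_0$. So Proposition \ref{p:rsc} with $a=7L^2$ gives (D3).

If $R_\infty=R_0$, we are done. Otherwise (D4) and (D5) follow from Lemma \ref{l:ev}(c) and the argument of Appendix \ref{a:poly}, with the present $\alpha$ in Lemma \ref{l:ev}(b) and Proposition \ref{p:cheb}. Condition (D6) follows from \eqref{AG} and $\omega_n\le2\omega+2\eps$. The total failure probability is at most $5\delta$. \qed

\section{Proofs of the lower bounds}\label{a:low}
Both proofs use the following adversary. Let $P$ and $P'$ be laws of a pair $(X,y)$ with the same $X$-marginal and total variation distance at most $\eps/2$. By coupling the conditional laws of $y$, one can turn a sample from $P$ into a sample from $P'$, changing each output independently with probability at most $\eps/2$. The adversary does so, but stops after $o$ changes. By Markov's and Chernoff's inequalities, the result is within distance $\min(1/2,e^{-o/6})$ of a sample from $P'$.

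\subsection{Proof of Theorem \ref{t:mm}}
Let $V=e_1e_1^\top$ and $t=\langle X,V\rangle$. We construct two admissible uncontaminated laws, with parameters $0$ and $bV$, at distance at most $\eps/2$. The adversary brings the two sample laws within distance $1/2$. Under one of them, any estimator then has error at least $b/2$ with probability at least $1/4$.

If $\bar\omega\le4\eps$, take $\xi\sim N(0,1/64)$ independent of $X$ in both laws, and $b=\eps/8$. Then (ii) and (iii) hold, $\omega=0$, and the distance is at most $8b\,\E|t|/\sqrt{2\pi}\le\eps/2$.

If $\bar\omega>4\eps$, put $\vartheta=\max\{\eps,(2\eps/\bar\omega)^2\}\le1/4$ and define $T$ by $\PP(|t|>T)=\vartheta$. Then $T^2\ge c\log(1/\vartheta)\ge c\log(e+\bar\omega/\eps)$. Let
\[
\chi(t)=\frac\eps{2\vartheta}\mathbf 1\{|t|>T\}\le\frac12,\qquad\beta=\E[\chi(t)|t|].
\]
We have $\eps T/2\le\beta\le\|\chi\|_{L^2}=\eps/(2\sqrt\vartheta)\le\sqrt\eps/2$. The function $\Psi(b)=\E[(1-\chi(t))h(bt)t]$ is continuous. It lies in $[b/3,b]$ for $0\le b\le1$, because $h(bt)t\ge b\,h(t)t$ and $\E[h(t)t]=\PP(|t|\le1)>2/3$. Choose $b\in[\beta,3\beta]$ with $\Psi(b)=\beta$.

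In the first law, $B^*=0$ and $\xi=0$. In the second, $B^*=bV$, and given $X$ the noise equals $\mathrm{sgn}(t)$ with probability $\chi(t)$ and $-bt$ otherwise. Its output vanishes except with probability $\E\chi(t)=\eps/2$, so the distance is at most $\eps/2$.

We check that the second law is admissible. We have $\E[h(\xi)t]=\beta-\Psi(b)=0$, and the other entries of $X$ are independent of $\xi$, so (iii) holds. Next, $\PP(|\xi|>1/2)\le\eps/2+4b^2\le10\eps$, which gives (ii). Finally, $\omega\le\|\chi\|_{L^2}+b\le2\eps/\sqrt\vartheta\le\bar\omega$. Since $b\ge\eps T/2$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{t:ld}}
Write $m=m_*$ and $T=\frac12\sqrt{\log(1/\eps)}\ge1$, so that $b=\eps T/(4m)$. Let $\varphi$ be the standard normal density. In Steps 1 and 2, $\E$ refers to independent standard normal variables $t$ and $y$.

\emph{Step 1: moment matching.} Bernstein's inequality for polynomials states that $|f'(0)|\le(m/T)\max_{[-T,T]}|f|$ if $\deg f\le m$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\Lambda$ on $[-T,T]$, of total variation norm at most $m/T$, with $\int f\,d\Lambda=f'(0)$ for all such $f$. Put
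\[
\psi(z)=z\mathbf 1\{|z|\le T\},\qquad\varphi_T=(\varphi-\varphi(T))_+,\qquad u=b\,\frac{\varphi_T*\Lambda}{\varphi},\qquad g=b\psi-u.
\]
Since $\varphi_T'=-\psi\varphi$ almost everywhere, every polynomial $f$ of degree at most $m$ satisfies
\[
\E[\psi(t)f(t)]=\int\varphi_Tf'=\iint\varphi_T(z)f(z+z')\,d\Lambda(z')\,dz=\int f\cdot(\varphi_T*\Lambda).
\]
Hence $\E[g(t)f(t)]=0$. The function $g$ vanishes outside $[-2T,2T]$, and
\begin{align}\label{gb}
\E|u(t)|\le\frac{bm}T=\frac\eps4,\qquad\E|g(t)|\le\frac{\eps T}2,\qquad|g|\le bT+\frac\eps4e^{2T^2}\le\frac{\eps T^2+\sqrt\eps}4.
\end{align}

\emph{Step 2: proof of (a).} Assume without loss of generality that $d=d_2$. For $v\in\{\pm d^{-1/2}\}^d$, let $t=\langle X,e_1v^\top\rangle$. Let $P_v$ have density $1+g(t)\psi(y)$ with respect to the law of one observation under $\QQ$. The density is nonnegative for $\eps\le c$ by \eqref{gb}. Since $\E\psi(y)=0$, $P_v$ is a probability law with standard Gaussian $X$-marginal. Let $\PP_1$ be the average of $P_v^{\otimes n}$ over $v$.

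The uncontaminated law with $B^*=be_1v^\top$ has density $\varphi(y-bt)/\varphi(y)$. Taylor's formula and $\int|\varphi''|\le2$ give $\int|\varphi(y-a)-(1+ay)\varphi(y)|\,dy\le a^2$. Also $\E|t-\psi(t)|=2\varphi(T)$ and $T\varphi(T)\le1/4$. So the $L^1$ distance between the two densities is at most
\[
b^2+b\,\E|ty-\psi(t)\psi(y)|+\E|u(t)|\,\E|\psi(y)|\le b^2+4b\varphi(T)+\frac\eps4\le\eps.
\]
The total variation distance is thus at most $\eps/2$, and the adversary described above yields (a).

\emph{Step 3: proof of (b).} Let $\mathrm{He}_j$ be the Hermite polynomials, normalized to be orthonormal, and let $a_j=\int g\,\mathrm{He}_j\,\varphi$. By Step 1, $a_j=0$ for $j\le m$. Mehler's formula gives
\[
\sum_j\mathrm{He}_j(t)^2z^j=(1-z^2)^{-1/2}\exp\{zt^2/(1+z)\}.
\]
For $z=z_0:=1/(4T^2)$ and $|t|\le2T$, this is at most $4$. By the Cauchy--Schwarz inequality, $a_j^2\le\int|g|\varphi\cdot\int|g|\,\mathrm{He}_j^2\,\varphi$. With \eqref{gb} we get $\sum_ja_j^2z_0^j\le\eps^2T^2$. Since $4T^2\le d^{1/8}$, we have $d^{-1/4}/z_0\le d^{-1/8}$, and the choice of $m$ gives
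\begin{align}\label{chi}
n\sum_{j>m}a_j^2d^{-j/4}\le n\eps^2T^2d^{-(m+1)/8}\le\frac{n\eps^2}4d^{-m/8}\le\frac1{4d}.
\end{align}

Let $M$ be the orthogonal projection of $d\PP_1/d\QQ$ onto the space of functions $F$ in (b). Expand each factor $1+g(t_i)\psi(y_i)$ in the polynomials $\mathrm{He}_j(t_i)$. A product $\prod_i\mathrm{He}_{j_i}(t_i)$ is orthogonal to all polynomials in the covariates of degree below $\sum_ij_i$. So the projection keeps exactly the terms with $\sum_ij_i\le\sqrt d$.

Let $v,v'$ be independent uniform directions, with associated variables $t,t'$. Given $v$ and $v'$, we have $\E[\mathrm{He}_j(t)\mathrm{He}_k(t')]=\mathbf 1\{j=k\}\langle v,v'\rangle^j$. With $\beta_0=1$ and $\beta_j=a_j^2\int\psi^2\varphi\le a_j^2$ for $j\ge1$, it follows that
\[
\E_\QQ M^2=\sum_{j_1+\dots+j_n\le\sqrt d}\beta_{j_1}\cdots\beta_{j_n}\ \E\langle v,v'\rangle^{j_1+\dots+j_n}.
\]
For $k\le\sqrt d$, Khintchine's inequality gives $0\le\E\langle v,v'\rangle^k\le(k/d)^{k/2}\le d^{-k/4}$. By \eqref{chi},
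\[
\E_\QQ M^2\le\Big(1+\sum_{j>m}a_j^2d^{-j/4}\Big)^n\le e^{1/(4d)}\le1+\frac1d.
\]
Finally, $\E_\QQ M=1$ and $\E_{\PP_1}F-\E_\QQ F=\E_\QQ[(M-1)(F-\E_\QQ F)]$. The Cauchy--Schwarz inequality gives (b). \qed

\end{document}
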